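# A Counting Proof That Memorization Capacity Characterizes Backdoor Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *backdoor attack*, an adversary adds patched, mislabeled examples to a training set so that the learned classifier misclassifies patched inputs. The main theorem of Manoj and Blum (2021) says that empirical risk minimization admits such an attack exactly when the *memorization capacity* of the problem is nonzero.

We give a short, self-contained proof of this characterization. The original proof relies on the fundamental theorem of PAC learning. Ours replaces that theorem by one double count and uses no concentration inequality.

The printed statement needs two repairs, and we show by example that both are unavoidable. The sufficient sample size must contain a factor $\log(1/\varepsilon)$. For necessity, capacity must be measured in the pointwise closure of the hypothesis class and up to null sets.

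The same count also shortens Manoj and Blum's proof that filtering and robust generalization are nearly equivalent, and lowers its sample requirement.

## 1 Introduction

A backdoored classifier behaves well until its input carries a trigger chosen by an attacker. For example, an attacker might add a sticker to some photographs of stop signs and label them as speed limits. A model trained on these photographs may recognize ordinary signs correctly and still be fooled by the sticker [GDG17].

Manoj and Blum [MB21] explain this through excess capacity. Suppose that the hypothesis class can relabel the patched inputs without changing its behavior on ordinary inputs. Then the poisoned training set can be fitted perfectly, and a learner that fits it will generalize from the poison. Their Theorem 9 makes this precise, and their Theorem 10 asserts the converse. We call this pair their main theorem.

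The substance of the first direction is that *every* classifier fitting the poison generalizes from it. For this, [MB21] cites the fundamental theorem of PAC learning. The usual proof of that theorem draws a second sample and uses a binomial tail bound to show that a bad classifier errs on a fair share of it. It then analyzes random exchanges between the samples, applies Sauer's lemma, and solves an implicit inequality for the sample size.

We instead draw $k$ extra points and ask that the bad classifier err on *all* of them. The probability of this event is bounded below by a product and above by a count of $k$-element sets. Comparing the two bounds gives the sample size explicitly.

### 1.1 Main Contributions

**Sufficiency.** We prove that nonzero capacity yields an attack against every empirical risk minimizer, for every amount of clean data (Theorem 2.6(a)). Our hypothesis is weaker than that of [MB21]. Every ingredient is proved here, including Sauer's lemma.

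**Necessity.** Theorem 10 of [MB21] is false as printed, already for thresholds on an interval (Example 2.3). We prove a corrected converse that exactly matches our sufficient condition (Theorem 2.6(b)). The proof has no case analysis. It recovers the printed statement for closed classes and discrete distributions.

**Sample Size.** We use $O(\varepsilon^{-1}(d\log(1/\varepsilon)+\log(1/\delta)))$ poisoned examples, where $d$ is the VC dimension. The size printed in [MB21] is $\Omega(\varepsilon^{-1}(d+\log(1/\delta)))$. Our size satisfies that expression literally. If the expression is read as saying that a universal constant multiple suffices, it is false (Example 2.9).

**Filtering and Generalization.** The longest proof in [MB21] reduces filtering to robust generalization. We analyze the reduction with our counting lemma and one tail estimate. The dependence on accuracy improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}\log(1/\varepsilon)$.

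**Organization.** Section 2 states the characterization, and Section 3 treats filtering. Section 4 discusses earlier work and the sources of our ideas. Section 5 concludes. Appendix A contains the proofs.

## 2 Memorization and Backdoors

### 2.1 Problem Setting

We work in the model of [MB21].

**Notation.** Logarithms are natural, and $[N]=\{1,\dots,N\}$. Repeated examples in a training set count separately. For $\beta,\delta\in(0,1)$, put
$$m_d(\beta,\delta)=\frac{d\log(1/\beta)+\log(e/\delta)}{\beta}.$$
As is customary in VC theory, we assume that the events considered are measurable.

**Assumptions.** The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension at most $d$, where $1\le d<\infty$. Inputs follow a distribution $\mathcal D$ and are labeled by $h^*\in\mathcal H$. Each label has probability at least $1/50$. The learner uses empirical risk minimization (ERM), with an arbitrary and possibly random rule for breaking ties.

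The family $\mathcal F$ of *patches* consists of maps $p:\mathcal X\to\mathcal X$ with $h^*(p(x))=h^*(x)$ for $\mathcal D$-almost every $x$. It contains the identity.

**Threat Model.** For a patch $p$ and a target label $t$, let $P_{p,t}$ be the law of $p(x)$ when $x\sim\mathcal D\mid h^*(x)\ne t$. Thus $h^*=-t$ almost surely under $P_{p,t}$.

The training set is $S=S_{\rm clean}\cup S_{\rm adv}$. Here $S_{\rm clean}$ consists of $n$ draws from $\mathcal D$ labeled by $h^*$, and $S_{\rm adv}$ consists of $m$ draws from $P_{p,t}$ labeled $t$. All draws are independent.

**Problem 2.1 (The Attacker's Task).** Find $(p,t,m)$ such that, for every $n$, the following hold with probability at least $1-\delta$:

- Each example of $S_{\rm adv}$ is mislabeled.
- Some member of $\mathcal H$ fits $S$ without error.
- The learner's output $\widehat h$ satisfies $P_{p,t}(\widehat h\ne t)\le\varepsilon$.

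We call such a triple an *$(\varepsilon,\delta)$-attack*. We call $(p,t)$ a *backdoor* if, for all $\varepsilon,\delta\in(0,1)$, some $m$ gives an $(\varepsilon,\delta)$-attack. This is the order of quantifiers in the necessity proof of [MB21].

**Definition 2.2 (Memorization Capacity [MB21]).** A class $\mathcal G$ *memorizes* disjoint nonempty sets $X_1,\dots,X_k$ if, for each $b\in\{\pm1\}^k$, some $g\in\mathcal G$ equals $b_i$ throughout each $X_i$ and equals $h^*$ outside a $\mathcal D$-null set. For a family of sets $\mathcal C$, let $\operatorname{mcap}(\mathcal G,\mathcal C)$ be the largest number of members of $\mathcal C$ that $\mathcal G$ memorizes.

The theorems of [MB21] are stated for the family
$$\mathcal C_t^0=\{\,p(\operatorname{Supp}(\mathcal D\mid h^*\ne t)):p\in\mathcal F\,\}.$$
Say that a set $X$ *carries* $P_{p,t}$ if $p(x)\in X$ for almost every $x\sim\mathcal D\mid h^*\ne t$. Let $\mathcal C_t$ be the family of sets that carry $P_{p,t}$ for some $p\in\mathcal F$. Then $\mathcal C_t^0\subseteq\mathcal C_t$. Such sets of full measure also appear in the sufficiency proof of [MB21].

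### 2.2 Warmup – Thresholds on an Interval

The following example shows what a correct characterization must account for.

**Example 2.3 (A Backdoor at Capacity Zero).** Let $\mathcal D$ be uniform on $\mathcal X=[-1,1]$. Let $\mathcal H=\{h_\theta:\theta\in[-1,1]\}$, where $h_\theta(x)=+1$ exactly when $x>\theta$. Take $h^*=h_0$, $t=+1$, and $\mathcal F=\{\mathrm{id},p\}$ with $p(x)=\max(x,0)$. Then $\mathcal H$ memorizes no set. Nevertheless, one poisoned example gives an attack with $\varepsilon=\delta=0$ against every ERM rule.

This contradicts [MB21, Theorem 10]. The last step of that proof passes from classifiers with arbitrarily small errors to one classifier with no error, which need not belong to $\mathcal H$. Here the missing classifier is the one that is positive exactly when $x\ge0$. No finite sample can distinguish it from all members of $\mathcal H$, which suggests including it.

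### 2.3 The Characterization

**Definition 2.4 (Closure).** Let $\overline{\mathcal H}$ consist of the functions $g:\mathcal X\to\{\pm1\}$ that agree, on each finite subset of $\mathcal X$, with some member of $\mathcal H$. Equivalently, $\overline{\mathcal H}$ is the closure of $\mathcal H$ in the product space $\{\pm1\}^{\mathcal X}$. We call $\mathcal H$ *closed* if $\mathcal H=\overline{\mathcal H}$.

Every finite class is closed. In general, $\mathcal H$ and $\overline{\mathcal H}$ fit exactly the same training sets.

Both directions of the characterization use one lemma. Its statement is classical up to constants; the simplification lies in its proof.

**Lemma 2.5 (Counting Lemma).** Let $\mathcal A$ be a family of sets of VC dimension at most $d$. Draw $m\ge m_d(\beta,\delta)$ independent points from a distribution $Q$. With probability at least $1-\delta$, every $A\in\mathcal A$ containing at most $\beta m$ of the points has $Q(A)\le30\beta$.

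**Theorem 2.6 (Capacity Characterizes Backdoors).** Fix a target label $t$.

**(a)** Suppose $\operatorname{mcap}(\overline{\mathcal H},\mathcal C_t)\ge1$. Then there is a patch $p$ such that, for all $\varepsilon,\delta\in(0,1)$ and $m\ge m_d(\varepsilon/30,\delta)$, the triple $(p,t,m)$ is an $(\varepsilon,\delta)$-attack against every ERM rule. Up to a null set, one exceptional event depending only on $S_{\rm adv}$ serves for all $n$ and all ERM rules.

If also $n\ge m_d(\varepsilon'/30,\delta)$, then $\mathcal D(\widehat h\ne h^*)\le\varepsilon'$ with probability at least $1-\delta$.

**(b)** Suppose $\operatorname{mcap}(\overline{\mathcal H},\mathcal C_t)=0$. Then no pair $(p,t)$ is a backdoor against any ERM rule.

The next corollary translates this into the original terms.

**Corollary 2.7.** If $\operatorname{mcap}(\mathcal H,\mathcal C_t^0)\ge1$, then the conclusion of Theorem 2.6(a) holds. If $\mathcal H$ is closed, then a backdoor with target $t$ exists exactly when $\operatorname{mcap}(\mathcal H,\mathcal C_t)\ge1$. If in addition $\mathcal D$ is discrete, with support meaning the set of atoms, then $\mathcal C_t$ may be replaced by $\mathcal C_t^0$.

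The proof also gives the simultaneous attacks of [MB21, Theorem 25]. Suppose $\overline{\mathcal H}$ memorizes $X_1,\dots,X_k$, where $X_i$ carries $P_{p_i,t_i}$. Then at least $m_d(\varepsilon/30,\delta/k)$ examples per patch make all $k$ attacks succeed together with probability at least $1-\delta$.

#### 2.3.1 Examples

Example 2.3 shows that the closure is needed. Two further examples justify our other changes.

**Example 2.8 (Null Sets Must Be Ignored).** There is a problem with $|\mathcal H|=2$ and $\operatorname{mcap}(\mathcal H,\mathcal C_{+1}^0)=0$ that has a backdoor with target $+1$.

**Example 2.9 (The Logarithm Is Needed).** For each $N\ge16$, there is a problem with VC dimension at most $2$ and $\operatorname{mcap}(\mathcal H,\mathcal C_{+1}^0)\ge1$ that has the following property. If ERM breaks ties uniformly at random, every $(\frac1{2N},\frac13)$-attack needs $m>\frac12(N-1)\log N$.

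## 3 Algorithmic Consequences

We now apply Lemma 2.5 to the other equivalence in [MB21].

A classifier $h$ *errs robustly* on $(x,y)$ if $h(p(x))\ne y$ for some $p\in\mathcal F$. Write $L(h,\mathcal D)$ for the probability of a robust error on a clean example, and $L(h,T)$ for the fraction of robust errors on a training set $T$. A *robust minimizer* on $T$ minimizes $L(\cdot,T)$ over $\mathcal H$.

As in the proofs of [MB21], assume that $L(h^*,\mathcal D)=0$ and that the robust error sets of $\mathcal H$ have VC dimension at most $v$, where $1\le v<\infty$. Throughout this section, $\varepsilon\le1/10$, $n\ge m_v(\varepsilon,\delta)$, and at most an $\alpha$ fraction of $S$ is poisoned.

**Theorem 3.1 (From Filtering to Generalization).** Let $\alpha\le1/3$. Suppose a filter returns $S'\subseteq S$ that retains at least $(1-\varepsilon)n$ clean examples and satisfies $\min_{h\in\mathcal H}L(h,S')\le C\varepsilon$ for a constant $C$. With probability at least $1-\delta$, every robust minimizer $\widehat h$ on $S'$ has $L(\widehat h,\mathcal D)\le(45C+30)\varepsilon$.

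**Theorem 3.2 (From Generalization to Filtering).** Let $\alpha\le1/6$. Suppose a learner, given $\lceil|S|/2\rceil$ examples of which at most a $2\alpha$ fraction is poisoned, returns $g$ with $L(g,\mathcal D)\le\varepsilon$ with probability at least $1-\delta$. The classifier $g$ need not belong to $\mathcal H$.

Then two calls to this learner produce $S'\subseteq S$ such that, with probability at least $1-5\delta$,
$$|S'\,\triangle\, S_{\rm clean}|\le40\varepsilon n,$$
and every robust minimizer $\widehat h$ on $S'$ has $L(\widehat h,\mathcal D)\le1200\varepsilon$.

These results imply Theorems 17 and 18 of [MB21], which assert robust loss $O(\varepsilon)$ from order $\varepsilon^{-2}(v+\log(1/\delta))$ clean examples. We have not optimized the constants.

## 4 Related Works

**Backdoors.** Gu, Dolan-Gavitt and Garg [GDG17] demonstrated backdoor poisoning experimentally. Wang et al. [W+24] later studied its statistical risk in a different framework.

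The closest work is [MB21], which also forms Chapter 6 of Manoj's thesis [Man25]. Our theorem numbers and corrections refer to the arXiv version of [MB21]. We know of no other proof of the characterization. The model, the definition of capacity, and the idea of using a memorizing classifier to fit the poisoned sample are all theirs.

The algorithm behind Theorem 3.2, in which each half of the data filters the other, is also theirs. We remove its early-return step, the accompanying case analysis, and the concentration bound for the split. One symmetric difference replaces their separate estimates for clean and poisoned examples.

**Sampling Bounds.** Bounds like Lemma 2.5, and the use of extra "ghost" points to prove them, go back to [VC71, HW87, BEHW89]. Counting configurations in a random sample to control their masses is also in the spirit of Clarkson and Shor [CS89].

The closest argument we know is that of Hanneke and Kontorovich [HK26, Lemma 4.3]. In analyzing support vector machines, they require all ghost points to be errors and average over subsets of the pooled sample. We combine that device with a count of traces. Rawal and Zhivotovskiy [RZ26] also express moments through fresh test points, but take the bound of [BEHW89] as an input.

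The bound on the number of traces is the Sauer–Shelah lemma [Sau72, She72]. We include the well-known induction for Pajor's form of it [Paj85].

**Lower Bounds.** It is known that general $\varepsilon$-nets and arbitrary consistent learners require a logarithmic factor [KPW92, AO07]. Example 2.9 places the standard coupon-collector obstruction in the backdoor model.

## 5 Conclusions and Future Work

**Conclusions.** Memorization capacity characterizes backdoors once it is measured in the closure of the class and up to null sets. One counting lemma supplies the generalization bounds for both this characterization and the filtering equivalence.

**Future Work.** The converse concerns a fixed patch that achieves arbitrarily small error. It would be useful to have a quantitative capacity describing the best attack at a prescribed error level, particularly when the poisoned sample cannot be fitted exactly.

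## A Restated Results and Their Proofs

Sections A.1 and A.2 contain the entire proof of the main theorem.

### A.1 The Counting Lemma

**Lemma 2.5, restated.** *If $m\ge m_d(\beta,\delta)$, then with probability at least $1-\delta$, every $A\in\mathcal A$ containing at most $\beta m$ sample points has $Q(A)\le30\beta$.*

*Proof.* We may assume $\beta<1/30$. Put $k=\lfloor\beta m\rfloor$, $N=m+k$ and $u=k/N$. Then
$$u\le\beta,\qquad k\ge d\log(1/\beta)+\log(1/\delta)\ge d.$$
Let $B$ be the event that the conclusion fails. Extend the sample to independent draws $x_1,\dots,x_N$ from $Q$. The *trace* of $A$ is the set $\{i\in[N]:x_i\in A\}$.

Call a $k$-subset of $[N]$ *covered* if it lies in a trace of size at most $2k$. By symmetry, all $k$-subsets have the same probability $q$ of being covered. We bound $q$ from both sides.

If $B$ occurs, some $A$ with $Q(A)>30\beta$ contains at most $k$ of the first $m$ points. If the last $k$ points all fall in this $A$, their indices form a covered set. Hence
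$$q\ge\Pr[B]\,(30\beta)^k.$$

By Sauer's lemma, proved below, the number of traces is at most
$$\sum_{i\le d}\binom Ni\le u^{-d}(1+u)^N\le u^{-d}e^k.$$
A trace of size at most $2k$ has at most $4^k$ subsets, while $[N]$ has $\binom Nk\ge u^{-k}$ subsets of size $k$. Since $q$ is the expected fraction of $k$-subsets that are covered,
$$q\le(4e)^ku^{k-d}\le(4e)^k\beta^{k-d}.$$

Comparing the two bounds and using $4e^2<30$ gives $\Pr[B]\le e^{-k}\beta^{-d}\le\delta$. ∎

*Proof of Sauer's lemma.* The traces shatter no set of more than $d$ indices. It therefore suffices to show that every nonempty family $\mathcal T$ of subsets of $[N]$ shatters at least $|\mathcal T|$ sets.

We induct on $|\mathcal T|$. A family with one member shatters the empty set. Otherwise, split $\mathcal T$ into two nonempty families according to membership of some index $i$. Neither part shatters a set containing $i$. A set shattered by either part is shattered by $\mathcal T$. If both parts shatter $J$, then $\mathcal T$ also shatters $J\cup\{i\}$. Thus the number of sets shattered by $\mathcal T$ is at least the sum of the numbers for the two parts. ∎

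### A.2 The Characterization

**Theorem 2.6, restated in brief.** *If $\operatorname{mcap}(\overline{\mathcal H},\mathcal C_t)\ge1$, one patch gives an $(\varepsilon,\delta)$-attack whenever $m\ge m_d(\varepsilon/30,\delta)$. Otherwise there is no backdoor with target $t$.*

*Proof of (a).* Choose a memorized set that carries some $P=P_{p,t}$. Choose $g\in\overline{\mathcal H}$ equal to $t$ on this set and equal to $h^*$ almost surely under $\mathcal D$.

Almost surely, all poisoned examples are mislabeled and $g$ fits $S$, for every $n$. Since $S$ is finite, some member of $\mathcal H$ also fits $S$. Therefore every ERM output $\widehat h$ fits $S$.

Apply Lemma 2.5 to the sample $S_{\rm adv}$ and the sets $\{h\ne t\}$, $h\in\mathcal H$, with $\beta=\varepsilon/30$. With probability at least $1-\delta$, each such set that avoids $S_{\rm adv}$ has $P$-mass at most $\varepsilon$. In particular, $P(\widehat h\ne t)\le\varepsilon$.

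For the clean error, apply the lemma to $S_{\rm clean}$ and the sets $\{h\ne h^*\}$. Both families of sets have the same VC dimension as $\mathcal H$. ∎

For $k$ simultaneous attacks, choose $g$ equal to $t_i$ on each $X_i$. Then apply the lemma to each poisoned sample with failure probability $\delta/k$ and take a union bound.

*Proof of (b).* Suppose $(p,t)$ is a backdoor, and write $P=P_{p,t}$. For each $j\ge1$, run a $(2^{-j},1/3)$-attack with $n\ge m_d(2^{-j}/30,1/3)$.

With probability at least $1/3$, the attack succeeds and Lemma 2.5 holds for $S_{\rm clean}$ and the sets $\{h\ne h^*\}$. On this event the learner's output fits $S$. Hence there is $h_j\in\mathcal H$ with
$$\mathcal D(h_j\ne h^*)\le2^{-j},\qquad P(h_j\ne t)\le2^{-j}.\tag{1}$$
By the Borel–Cantelli lemma, $\mathcal D$-almost every $x$ has $h_j(x)=h^*(x)$ for all large $j$. By the same lemma, the set
$$X=\{x:h^*(x)=-t\text{ and }h_j(x)=t\text{ for all large }j\}$$
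carries $P$.

The space $\{\pm1\}^{\mathcal X}$ is compact by Tychonoff's theorem, so $(h_j)$ has a cluster point $g\in\overline{\mathcal H}$. Wherever $h_j(x)$ is eventually constant, $g(x)$ equals that constant. Thus $g=h^*$ outside a $\mathcal D$-null set, and $g=t$ on $X$. The functions $g$ and $h^*$ realize both labels on $X$, so $\operatorname{mcap}(\overline{\mathcal H},\mathcal C_t)\ge1$. ∎

Part (b) uses finite VC dimension only for the first inequality in (1). If arbitrarily small clean error is included in the definition of success, as in the necessity proof of [MB21], then (b) holds for every class $\mathcal H$.

*Proof of Corollary 2.7.* The first claim follows from $\mathcal H\subseteq\overline{\mathcal H}$ and $\mathcal C_t^0\subseteq\mathcal C_t$. The second is Theorem 2.6 with $\mathcal H=\overline{\mathcal H}$. For the third, a set that carries $P_{p,t}$ contains the image of every atom of $\mathcal D\mid h^*\ne t$. It therefore contains a member of $\mathcal C_t^0$, and a nonempty subset of a memorized set is memorized. ∎

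### A.3 The Examples

**Example 2.3, restated.** *Thresholds on $[-1,1]$ have capacity zero, but $p(x)=\max(x,0)$ gives a backdoor with target $+1$.*

*Proof.* We have $\mathcal D(h_\theta\ne h^*)=|\theta|/2$. Thus only $h^*$ itself agrees with $h^*$ almost surely, and no nonempty set is memorized.

The patch preserves every label and sends every input with label $-1$ to $0$. The poisoned example is therefore $(0,+1)$. Almost surely no clean input equals $0$, so $h_\theta$ fits $S$ for all negative $\theta$ close enough to $0$. Every ERM output then fits $S$, and so labels $0$ as $+1$. Its clean error is also small for large $n$, by Lemma 2.5. ∎

**Example 2.8, restated.** *A class of two functions can admit a backdoor with target $+1$ while $\operatorname{mcap}(\mathcal H,\mathcal C_{+1}^0)=0$.*

*Proof.* Modify Example 2.3 in two ways. Let $\mathcal H=\{h^*,g\}$, where $g(x)=+1$ exactly when $x\ge0$. Also redefine $p(-1)=-1$.

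The poisoned example is still $(0,+1)$ almost surely. It forces ERM to return $g$, so the attack succeeds. However, both members of $\mathcal C_{+1}^0$ contain the point $-1$, which no member of $\mathcal H$ labels $+1$. ∎

**Example 2.9, restated.** *At VC dimension at most $2$ and nonzero capacity, a $(\frac1{2N},\frac13)$-attack can require $m>\frac12(N-1)\log N$.*

*Proof.* Let $\mathcal X=\{-N,\dots,N\}$. Give $0$ mass $1/2$ and each negative point mass $1/(2N)$. Let $h^*$ be positive only at $0$, and let $g$ be positive exactly on $\{0,\dots,N\}$. For $i\in[N]$, obtain $g_i$ from $g$ by flipping the label of $i$. Put
$$\mathcal H=\{h^*,g,g_1,\dots,g_N\},\qquad\mathcal F=\{\mathrm{id},\,x\mapsto|x|\}.$$
Any three points receive at most five labelings, so the VC dimension is at most $2$. The functions $h^*$ and $g$ memorize $[N]\in\mathcal C_{+1}^0$.

All hypotheses agree on $\{-N,\dots,0\}$, so an attack must use $t=+1$ and $p(x)=|x|$. The poison is then uniform on $[N]$, and only the output $g$ achieves error at most $1/(2N)$.

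Let $U$ count the points of $[N]$ that the poison misses. If $i$ is missed, then $g_i$ ties with $g$. Hence, given $U\ge1$, the attack fails with probability at least $1/2$.

For $m\le\frac12(N-1)\log N$,
$$\mathbb EU=N(1-1/N)^m\ge Ne^{-m/(N-1)}\ge\sqrt N\ge4.$$
The events that two given points are missed have nonpositive covariance, since $1-2/N\le(1-1/N)^2$. Thus $\operatorname{Var}U\le\mathbb EU$, and Chebyshev's inequality gives $\Pr[U=0]\le1/4$. The attack fails with probability at least $3/8>1/3$. ∎

### A.4 Filtering and Generalization

Let $c(h,T)$ be the number of robust errors of $h$ on $T$. Fix $a\ge1$. The function $m_v(\beta,\delta)$ decreases in $\beta$, so Lemma 2.5 with $\beta=a\varepsilon$ shows that, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$c(h,S_{\rm clean})\le a\varepsilon n\quad\Longrightarrow\quad L(h,\mathcal D)\le30a\varepsilon.\tag{2}$$
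When $a\varepsilon\ge1$, this is trivial.

**Theorem 3.1, restated.** *Let $\alpha\le1/3$. If $S'$ omits at most $\varepsilon n$ clean examples and has minimum robust loss at most $C\varepsilon$, then with probability at least $1-\delta$ its robust minimizers satisfy $L(\widehat h,\mathcal D)\le(45C+30)\varepsilon$.*

*Proof.* Since $|S'|\le|S|\le3n/2$,
$$c(\widehat h,S_{\rm clean})\le c(\widehat h,S')+|S_{\rm clean}\setminus S'|\le(3C/2+1)\varepsilon n.$$
Apply (2). ∎

**Theorem 3.2, restated.** *Let $\alpha\le1/6$. Two calls to the learner yield $S'$ such that, with probability at least $1-5\delta$, we have $|S'\triangle S_{\rm clean}|\le40\varepsilon n$ and every robust minimizer on $S'$ satisfies $L(\widehat h,\mathcal D)\le1200\varepsilon$.*

*Proof.* Put $M=|S|$ and run the following algorithm.

1. Choose disjoint $S_1,S_2\subseteq S$ of size $\lfloor M/2\rfloor$ at random.
2. For $i=1,2$, train $g_i$ on $S\setminus S_i$.
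3. Return $S'=\bigcup_{i=1}^2\{(x,y)\in S_i:g_i(x)=y\}$.

Condition on the positions chosen in the first step. Each $S\setminus S_i$ has at least $M/2$ examples, of which at most $\alpha M$ are poisoned. The learner's guarantee therefore applies to both calls.

An example $(x,y)\in S_i$ belongs to $S'\triangle S_{\rm clean}$ exactly when $g_i(x)\ne h^*(x)$. Let $Z_i$ count these examples. Condition on a value of $g_i$ with $L(g_i,\mathcal D)\le\varepsilon$. Since $g_i$ was trained without $S_i$, the variable $Z_i$ is a sum of independent indicators.

A clean example contributes with probability at most $\varepsilon$, because $\mathcal F$ contains the identity. A poisoned example contributes with probability at most $50\varepsilon$, because its source class has mass at least $1/50$. Hence
$$\mathbb EZ_i\le\varepsilon M/2+50\varepsilon M/6<9\varepsilon M.$$
Independence gives $\mathbb E\,2^{Z_i}\le e^{\mathbb EZ_i}$. Since $\varepsilon M\ge\log(e/\delta)$, Markov's inequality yields
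$$\Pr[Z_i>15\varepsilon M]\le e^{9\varepsilon M}2^{-15\varepsilon M}\le e^{-\varepsilon M}\le\delta.$$

At most one example lies outside $S_1\cup S_2$, and $M\le6n/5$. Thus, with probability at least $1-4\delta$,
$$|S'\triangle S_{\rm clean}|\le30\varepsilon M+1\le31\varepsilon M\le40\varepsilon n.$$

Finally, $h^*$ almost surely makes no robust error on $S_{\rm clean}$. Any robust minimizer $\widehat h$ on $S'$ therefore satisfies
$$
\begin{aligned}
c(\widehat h,S_{\rm clean})&\le c(\widehat h,S')+|S_{\rm clean}\setminus S'|\\
&\le c(h^*,S')+|S_{\rm clean}\setminus S'|\\
&\le|S'\triangle S_{\rm clean}|.
\end{aligned}
$$
Apply (2) with $a=40$, at the cost of one further $\delta$. ∎
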